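# RestartPower: Round-Optimal Distributed Eigenspace Estimation with Adaptive Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server cannot wait for every machine, and existing guarantees for the federated power method assume that the responders form a random sample. We determine the cost of removing this assumption. The machines are honest, but some drop out in a way that may depend on their data and messages. Suppose that the missing machines can move the average matrix by $\epsilon$ times its eigengap, so that error of order $\epsilon$ is the best possible. For fixed rank and relative eigengap, sufficiently many machines, and replies of $B\ge\tilde\Omega(d)$ bits, we show that this error takes $\tilde\Theta(1+\epsilon d/\sqrt B)$ rounds. With vector-sized replies this is $\tilde\Theta(1+\epsilon\sqrt d)$, whereas logarithmically many rounds suffice under random participation. The upper bound is attained by a restarted power method and needs no further similarity between the local matrices. The lower bound holds for every protocol, with arbitrary encodings and local computation. With many machines, we also obtain matching bounds when the stragglers change in every round.

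## 1 Introduction

In federated eigenspace estimation, $m$ machines hold matrices $A_1,\dots,A_m$, and a server wants the leading eigenspace of their average. Whole matrices are too large to send. Moreover, some machines answer late or leave, so the server must proceed with the replies it has.

Guo, Li, Chang, Wang and Zhang (2021) address these difficulties, together with privacy, in their algorithm FedPower. Its server keeps the first replies of each round, and its analysis treats them as a uniform sample. In practice, a machine's speed and willingness to continue can depend on its data and on what it is asked to disclose.

Such dependence is especially dangerous for eigenvectors. A random starting vector has correlation about $d^{-1/2}$ with the leading eigenvector, and a selection bias of that size can erase it. Accordingly, the guarantees for FedPower, like those of Hardt and Price (2014), require perturbations below $\sqrt{b/d}$ times the eigengap when $b$ vectors are iterated. Tolerating a bias $\epsilon$ in this way costs $\epsilon^2d^2$ numbers per machine.

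We ask what honest but selectively absent machines really cost. The answer is a trade-off between the number of rounds $R$ and the reply length $B$:

$$R\sqrt B\approx\epsilon d .$$

Hiding the eigenvector requires fresh dropouts every time the server uses fresh randomness. We show that restarts exhaust the supply of dropouts at this rate for arbitrary local matrices, and that no protocol exhausts it faster.

Section 2 sets up the model. Section 3 gives the algorithms and theorems. Section 4 reviews earlier work and lists the contributions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Distributed Power Method

Let $A_1,\dots,A_m\in\mathbb R^{d\times d}$ be symmetric. Write $A_S=|S|^{-1}\sum_{i\in S}A_i$ and $A=A_{[m]}$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $A$, and let $U_\star\in\mathbb R^{d\times k}$ contain its top $k$ eigenvectors. In one round of the distributed power method, the server broadcasts an orthonormal matrix $Z$, receives $A_iZ$ from a set $S$ of machines, and orthonormalizes $A_SZ$.

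### 2.2 Straggler's Effect

Let $f=\alpha m$ be an integer with $1\le f\le m/4$. We measure all matrices in units of the eigengap.

**Definition 1.** An input is *$(\kappa,\epsilon)$-admissible* if $0\preceq A\preceq\kappa I$, $\sigma_k-\sigma_{k+1}\ge1$, and

$$\|A_S-A\|\le\epsilon\quad\text{whenever }|S|\ge m-f.\tag{2.1}$$

Condition (2.1) is resilience in the sense of Steinhardt, Charikar and Valiant (2018). It allows an individual $A_i$ to be very far from $A$. We do not require $A_i\succeq0$, since a known multiple of $I$ can be added to or removed from all the matrices for free.

If machines may send whole matrices, one round gives error $O(\epsilon)$. No protocol does better in general. To see this, take $A_i=I+e_1e_1^\top$ for all $i$, and form a second input by adding $\frac{\epsilon}{2\alpha}(e_1e_2^\top+e_2e_1^\top)$ on $f$ machines that never answer. Both inputs are $(3,\epsilon)$-admissible. They are indistinguishable, and their leading eigenvectors are $\Omega(\epsilon)$ apart.

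### 2.3 Adversary Model

In each round of a *protocol*, fresh random coins are drawn and the server sends an arbitrary message to each machine. Each machine computes a $B$-bit reply from its matrix, the coins and the messages it has received. A *scheduler* then decides which replies arrive. It knows the input and all coins drawn so far, but not future coins. It cannot alter a reply, and the server sees who answered. We consider two kinds of scheduler.

- Under a **dropout scheduler**, at most $f$ machines ever fail to answer.
- Under a **rotating scheduler**, at most $f$ machines fail to answer in each round.

Every dropout scheduler is a rotating scheduler.

**Example 1 (Stalling, informally).** Let $A_i=I+2uu^\top+W_i$, where $W_i$ is symmetric with Gaussian entries of size $\nu$. For large $m$, (2.1) holds with $\epsilon\approx\alpha\nu$. For a random unit vector $z$, the numbers $u^\top A_iz$ have mean about $d^{-1/2}$ and spread $\nu$. Removing a fraction of about $1/(\nu\sqrt d)$ of them cancels the mean. The scheduler can afford this about $\epsilon\sqrt d$ times.

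### 2.4 Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The subspace distance is ${\rm dist}(U,V)=\|UU^\top-VV^\top\|$. Put $\Lambda=\log(dm)$ and

$$T=\lceil8\kappa\log(12\sqrt d/\epsilon)\rceil .$$

The letters $c$ and $C$ denote small and large absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dm\kappa/\epsilon)$.

Our algorithms round each reply to spectral-norm accuracy $\xi=\epsilon/(dm)$. Since (2.1) gives $\|A_i\|\le\kappa+m\epsilon$, a reply of $b$ vectors takes $B=\tilde O(bd)$ bits.

## 3 Straggler-Tolerant Distributed Eigenspace Estimation

### 3.1 Restarted Power Method under Dropouts

The server runs the power method many times from independent starts. The runs are sequential, so the scheduler must attack each one before seeing the next.

**Algorithm 1: RestartPower**

1. **Input:** rank $k$, block size $b$, number of epochs $L$. Set $S=[m]$.
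2. For $\ell=0,\dots,L-1$:
   - Draw a standard Gaussian $G\in\mathbb R^{d\times b}$ and set $Y=G$.
   - Repeat $T$ times. Factor $Y=ZK$, where $Z$ has $b$ orthonormal columns, and request $A_iZ$ from each $i\in S$. Delete from $S$ the machines that do not answer. Set $Y\leftarrow\big(|S|^{-1}\sum_{i\in S}A_iZ\big)K$.
   - Let $\hat U_\ell$ contain the top $k$ left singular vectors of $Y$.
3. **Output:** the $\hat U_\ell$ with the smallest radius $r$ such that more than $L/2$ of the estimates lie within distance $r$ of it.

**Theorem 1.** *Let $\epsilon\le c/\log d$ and $C(k+\log d)\le b\le d$. Let $L\ge1$ be the least power of two with*

$$L\ge C\Lambda^2\epsilon\sqrt{dkT/b},$$

*and suppose $L\le d$. For every $(\kappa,\epsilon)$-admissible input and every dropout scheduler, the output of Algorithm 1 satisfies ${\rm dist}(\hat U,U_\star)\le81\epsilon$ with probability at least $1-1/d$. The number of rounds is*

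$$LT=\tilde O\big(\kappa+\kappa^{3/2}\epsilon\sqrt{dk/b}\big).$$

If $L>d$, the server instead collects the matrices in $\lceil d/b\rceil$ rounds. This meets the same bounds.

### 3.2 A Matching Lower Bound

Let $\eta$ be an upper bound on the heterogeneity $\max_i\|A_i-A\|$.

**Theorem 2.** *Let $k=1$, $B\ge d\ge C$ and $\epsilon\le c$, and let $\eta$ satisfy*

$$\eta\Big(m^{-1/2}+\alpha\sqrt{\log(e/\alpha)/d}\Big)\le c\epsilon.\tag{3.1}$$

*Consider any protocol with $B$-bit replies and*

$$1\le R\le\frac{c\,\alpha\eta}{\log m}\sqrt{d/B}$$

*rounds. There are a $(6,\epsilon)$-admissible input of heterogeneity at most $\eta$ and a dropout scheduler such that, with probability at least $0.9$, the unit vector $\hat u$ output by the protocol satisfies $|\hat u^\top U_\star|\le1/2$.*

For $m\ge d/\alpha^2$, condition (3.1) allows $\alpha\eta\asymp\epsilon\sqrt{d/\log(e/\alpha)}$. The two theorems then give the main result.

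**Corollary 3.** *Let $k=1$, let $\kappa\ge6$ be constant, and let $d\ge C$, $m\ge d/\alpha^2$, $\epsilon\le c/\log d$ and $B\ge Cd\log^2(dm/\epsilon)$. The number of rounds needed to reach error $81\epsilon$ with probability $2/3$, on all admissible inputs and against all dropout schedulers, is*

$$\tilde\Theta\big(1+\epsilon d/\sqrt B\big).$$

*The same number is needed to reach error $1/2$.*

**Remark 1.** The scheduler in Theorem 2 is mild. Apart from the cap of $f$ dropouts, machines leave independently, each with a probability determined by its own reply, the public history and a fixed hidden direction.

### 3.3 Power Method under Rotating Stragglers

A rotating scheduler can eventually delay everyone, so late machines cannot be deleted. The following algorithm repeats unanswered questions instead.

**Algorithm 2: Persistent probes**

1. For $L$ rounds, send a fresh independent Gaussian probe $G_i\in\mathbb R^{d\times b}$ to each machine that has no pending probe, and resend the pending probe to each other machine. Request $A_iG_i$.
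2. Choose the round that issued the fewest probes still unanswered. Average $A_iG_iG_i^\top/b$ over the answered probes issued in that round, and symmetrize.
3. Starting from the top $k$ eigenvectors of this matrix, run $T$ rounds of the distributed power method.

**Theorem 4.** *Let $\epsilon\le c$ and $C(k+\log d)\le b\le d$. Take a $(\kappa,\epsilon)$-admissible input of heterogeneity at most $\eta$, and any rotating scheduler. Each of the following has error $O(\epsilon)$ with probability at least $1-1/d$.*

*(a) If $\alpha\eta\le c\Lambda^{-2}\sqrt{b/T}$: one epoch of Algorithm 1, using all responders in each round.*

*(b) If $mb\ge Cd\Lambda(\eta+\kappa)^2$: Algorithm 2 with $L=\min\{f+1,\lceil C\Lambda\alpha(\eta+\kappa)/\sqrt b\rceil\}$. This takes $\tilde O(\kappa+\alpha\eta/\sqrt b)$ rounds.*

By Theorem 2, both the threshold in (a) and the round count in (b) are optimal up to logarithms when $k=1$, $\kappa\ge6$ is constant and (3.1) holds.

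### 3.4 Discussion

**Effect of adaptivity.** If the sets of responders are independent of the server's coins, one epoch suffices. This follows from Lemmas 5 and 6 with one matrix allowed per step. The polynomial cost in Corollary 3 therefore comes entirely from adaptivity.

**The $\sqrt{b/d}$ condition.** Corollary 3 shows that the condition $\epsilon\lesssim\sqrt{b/d}$ is necessary, up to logarithms, for every protocol with polylogarithmically many rounds. Local iterations and Procrustes alignment cannot remove it. Theorem 4(a) gives a condition under which it can be dropped, and that condition involves $d$ only through logarithms.

**Privacy.** Each machine can add a symmetric Gaussian matrix to $A_i$ once, as in Dwork et al. (2014). If the schedule depends on the data only through the perturbed matrices, all later steps are post-processing. The restarts then use no additional privacy budget.

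## 4 Related Works and Contributions

Most work on distributed PCA assumes that every machine answers (Garber, Shamir and Srebro, 2017; Fan et al., 2019; Li, Zhang and Zhou, 2025). FedPower allows uniformly sampled responders. Ghosh et al. (2026) study power iteration with partially observed products, and Wang, Hu and Wai (2026) study asynchronous eigenspace computation.

The closest guarantees that apply to an adaptive scheduler treat its effect as worst-case noise (Hardt and Price, 2014; Balcan et al., 2016; Aguié, Even and Massoulié, 2026). With oversampling, this approach sends $\tilde O(d+\epsilon^2d^2)$ numbers per machine for constant $k$ and $\kappa$. Algorithm 1 sends $\tilde O(d+\epsilon d^{3/2})$.

Known round and query lower bounds for PCA restrict the messages to matrix-vector products or linear measurements, and are at most logarithmic in $d$ at constant eigengap (Simchowitz, El Alaoui and Recht, 2018; Kacham and Woodruff, 2023). Yin et al. (2019) describe attacks that hold an iterate near a saddle point, but their machines may lie.

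Several ideas come from elsewhere. Making an adaptive adversary pay for each fresh random choice is the mechanism of Bar-Joseph and Ben-Or (1998) for consensus. Hiding a parameter by rejection appears in missing-data lower bounds (Ma et al., 2024). Our upper bound uses Maurey's empirical method, a Grothendieck–Pietsch type change of weights, and the dyadic argument of Rademacher and Menshov. Our lower bound uses spherical hypercontractivity as in Klartag and Regev (2011), and a comparison of Haar and Gaussian matrices in the spirit of Ellis et al. (2024).

**Contributions.**

- We prove a round lower bound, polynomial in the dimension, for arbitrary protocols with honest machines and constant eigengap.
- We match it under the single condition (2.1), by showing that one random start works simultaneously against all inexpensive schedules.
- For rotating stragglers, we identify when the plain power method is safe, and we give a round-optimal algorithm when there are many machines.

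## 5 Conclusion and Discussion

Data-dependent participation raises the cost of the leading eigenvector from logarithmically many rounds to $\tilde\Theta(1+\epsilon d/\sqrt B)$. Sequential restarts are an optimal response.

Three questions remain. First, we do not know the optimal dependence on $k$ and $\kappa$. Second, Theorem 1 needs $\epsilon\le c/\log d$ rather than $\epsilon\le c$. Third, for rotating stragglers our bounds match only in the regimes of Theorem 4. With fewer machines, stragglers that return may be more costly than stragglers that leave.

## Appendix

Part A proves the upper bounds and Part B the lower bound. Part C contains the technical lemmas, and Part D states the known results that we use.

Throughout, let $D_i=(A_i-A)/m$ and $D_N=\sum_{i\in N}D_i$. By (2.1), $\|D_N\|\le\epsilon$ whenever $|N|\le f$. For $N\subset S$,

$$A_{S\setminus N}-A_S=\frac{|N|(A_S-A)-mD_N}{|S\setminus N|}.\tag{A.1}$$

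A rounding error $\Delta$ in a product with an orthonormal $Z$ equals $(\Delta Z^\top)Z$. We therefore treat it as a perturbation of the matrix, of norm at most $\xi$.

### A. Upper bounds

#### Proof of Theorem 1

Let $S_\ell$ be the set $S$ at the start of epoch $\ell$, and let $N_\ell$ be the set deleted during that epoch. Let $U_\ell$ contain the top $k$ eigenvectors of $A_{S_\ell}$. The sets $N_\ell$ are disjoint, and their union $N_*$ has at most $f$ elements.

Put $C_1=230$. Call $N\subset S_\ell$ *light* in epoch $\ell$ if $|S_\ell\setminus N|\ge m-f$ and the following hold.

1. $|N|\le C_1m/L$.
2. $\sum_{i\in N}\|D_iU_\ell\|_F\le C_1\epsilon\sqrt{dk}/L$.
3. $\|D_NU_\ell\|_F\le C_1\epsilon\sqrt{k/L}$.
4. There are $w_i>0$ with $\sum_{i\in N}w_i\le C_1d/L$, $\|D_i\|\le\epsilon w_i$ and $\sum_{i\in N}D_i^2/w_i\preceq\epsilon^2I$.

The family of light sets is determined before the epoch's matrix $G$ is drawn. Call the epoch *calm* if every subset of $N_\ell$ is light.

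**First step: One matrix dominates all the eigenspaces.** We construct $\rho$ with

$$U_\ell U_\ell^\top\preceq\rho\ \text{ for all }\ell,\qquad{\rm tr}\,\rho\le4k.\tag{A.2}$$

Let $s=\log_2L$. For each dyadic interval $J=[j,j')$ with $j'<L$, put $H_J=(I-U_jU_j^\top)U_{j'}$. For every vector $z$,

$$\|U_{j'}^\top z\|\le\|U_j^\top z\|+\|H_J^\top z\|.$$

Each interval $[0,\ell)$ is a union of at most $s$ consecutive dyadic intervals. By Cauchy–Schwarz, the matrix

$$\rho=2U_0U_0^\top+2s\sum_JH_JH_J^\top$$

therefore dominates every $U_\ell U_\ell^\top$.

Write $I_J=S_j\setminus S_{j'}$. By (D1), this domination and (A.1),

$$\|H_J\|_F\le2\|(A_{S_{j'}}-A_{S_j})\rho^{1/2}\|_F\le4\epsilon\frac{|I_J|}m\sqrt{{\rm tr}\,\rho}+4\|D_{I_J}\rho^{1/2}\|_F .$$

For intervals of a given length, the sets $I_J$ are disjoint. Lemma 7(b) bounds their total contribution to $\sum_J\|H_J\|_F^2$ by $160\epsilon^2\,{\rm tr}\,\rho$. There are $s$ lengths, so

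$${\rm tr}\,\rho\le2k+320s^2\epsilon^2\,{\rm tr}\,\rho .$$

Since $s\le\log_2d$ and $\epsilon\le c/\log d$, this proves (A.2).

**Second step: Most epochs are calm.** Apply Lemma 7 to $N_*$ with $W=\rho^{1/2}$. It gives

$$\sum_\ell\sum_{i\in N_\ell}\|D_iU_\ell\|_F\le2\pi\epsilon\sqrt{dk},\qquad\sum_\ell\max_{N\subset N_\ell}\|D_NU_\ell\|_F^2\le16\epsilon^2k,$$

and it gives weights on $N_*$ with total at most $23d$. Also $\sum_\ell|N_\ell|\le m$. By Markov's inequality, each of the four conditions fails for some subset of $N_\ell$ in at most $L/10$ epochs. Hence, in every execution, at least $0.6L$ epochs are calm.

**Third step: Light sets have small metric entropy.** Condition on the history before epoch $\ell$. In Lemmas 5 and 6, take

$$\bar A=A_{S_\ell},\qquad U=U_\ell,\qquad x=x_0\min\{1,\sqrt{k/L}\}.$$

Weyl's inequality gives the required eigenvalue bounds. Let $\mathcal E=\{A_{S_\ell\setminus N}-A_{S_\ell}:N\text{ light}\}$.

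Each $E\in\mathcal E$ has $\|E\|\le2\epsilon$. By (A.1) and conditions 1 and 3, it also has $\|EU\|\le C\epsilon\sqrt{k/L}$. In the norm $\|E\|_x=\|E^\top U\|+x\|E\|$, this gives

$$\|E\|_x\le C\epsilon\min\{1,\sqrt{k/L}\}\le x/32.\tag{A.3}$$

Apply Lemma 8 twice. By condition 2, it covers the matrices $D_NU$, with $\tau=C_1\epsilon\sqrt{dk}/L$ and $q=1$. By condition 4, it covers the matrices $D_N$, with $\tau=\epsilon$ and $q=C_1d/L$. Use radii $\delta/8$ and $\delta/(8x)$ respectively.

For fixed $|N|$, the expression (A.1) is affine in $D_N$ with a coefficient of magnitude at most $2$. Intersecting the two covers therefore gives

$$\log\mathcal N(\mathcal E,\|\cdot\|_x,\delta)\le\log(m+1)+\frac{C\Lambda^2\epsilon^2}{\delta^2}\Big(\frac{dk}{L^2}+\frac{x^2d}L\Big),$$

where $\mathcal N$ denotes the covering number.

We have $x^2\le k/L$. Also, by (A.3) and $L\le d$, one ball suffices when $\delta\ge C\epsilon\sqrt{dk}/L$, so the term $\log(m+1)$ can be absorbed. Thus $\log\mathcal N\le h^2/\delta^2$ for all $\delta>0$, with

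$$h=C\Lambda\epsilon\sqrt{dk}/L .$$

**Fourth step: Establish convergence.** The choice of $L$ gives $h\sqrt T\log d\le c\sqrt b$, and $\xi\le x/(64\sqrt d)$. By a union bound, the conclusion of Lemma 6 holds in all epochs with probability at least $1-CLe^{-cb}\ge1-1/d$.

On this event, Lemma 5(b) shows that every calm epoch has

$${\rm dist}(\hat U_\ell,U_\ell)\le8(2\epsilon+\xi)+12\sqrt d\,e^{-T/(8\kappa)}\le25\epsilon .$$

By (D1), ${\rm dist}(U_\ell,U_\star)\le2\epsilon$. So more than half of the estimates lie within $27\epsilon$ of $U_\star$. The selected radius is then at most $54\epsilon$, and the selected ball contains one of these estimates. The output has error at most $81\epsilon$. ∎

#### Proof of Theorem 4

**(a)** Take $\bar A=A$, $x=x_0$ and $\mathcal E=\{A_S-A:|S|\ge m-f\}$. The elements of $\mathcal E$ are the matrices $-mD_N/(m-|N|)$ with $|N|\le f$. They satisfy $\sum_{i\in N}\|D_i\|\le\alpha\eta$ and $\|E\|_x\le\min\{2\epsilon,4\alpha\eta\}$. As in the third step above, Lemma 8 gives $h=C\Lambda\alpha\eta$. Now apply Lemmas 6 and 5(b).

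**(b)** At the end of step 1, only the machines that missed its last round have a pending probe, and each has one. Hence some round has at most $f/L$ unanswered probes.

Fix a round and condition on the past. The set $S$ of machines receiving fresh probes is then fixed, and $|S|\ge m-f$. Put $\Xi_i=A_i(G_iG_i^\top/b-I)$ and $\eta'=\eta+\kappa$.

For a fixed $N\subset S$ and unit vectors $y,z$, the quantity $y^\top\sum_{i\in N}\Xi_iz$ is a sum of $|N|b$ independent centered variables with subexponential norm at most $C\eta'/b$. Bernstein's inequality and $1/4$-nets for $y,z$ give, with probability at least $1-2e^{-t}$,

$$\Big\|\sum_{i\in N}\Xi_i\Big\|\le\frac{C\eta'}b\Big(\sqrt{|N|b(d+t)}+d+t\Big).$$

Use this for $N=S$ with $t=C\Lambda$, and for all $|N|\le f/L$ with $t=C(1+f/L)\Lambda$. Take a union bound over these sets and the $L\le m$ rounds.

Let $S'$ be the machines that answered the probes of the chosen round. Before rounding, the average in step 2 differs from $A_{S'}$ by at most

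$$C\eta'\Big(\sqrt{\frac{d\Lambda}{mb}}+\frac{\alpha\Lambda}{L\sqrt b}\Big)\le\frac18 .$$

The set $S'$ omits at most $2f$ machines. Splitting these into two groups gives $\|A_{S'}-A\|\le4\epsilon$. By (D2), all probes have norm at most $Cdm$ with high probability, so rounding adds $O(\epsilon)$.

The estimate is thus within $1/4$ of $A$. By (D1), its top eigenspace is within $1/3$ of $U_\star$. Lemma 5(c) completes the proof. ∎

### B. Lower bound

#### Proof of Theorem 2

Let $n=\lfloor d/2\rfloor$ and $\theta=4/\eta$. The hypotheses imply that $\theta$ is below a small constant and that $R\le m$.

**First step: The hard input.** Let $w=(u,v)$ be a pair of independent uniform unit vectors in $\mathbb R^n$. Let $\mu$ be the Haar measure on $SO(n)$. Given $w$, draw $X_1,\dots,X_m$ independently from the law $P_w$ with density

$$\frac{dP_w}{d\mu}(X)=\frac{1-\theta^2}{\|Xv-\theta u\|^n}.$$

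Set

$$A_i=3I+\frac\eta2\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},$$

padding the second matrix with zeros if $d$ is odd. Then $\|A_i-A\|\le\eta$.

By (D5), $P_w$ is a probability measure and $\mathbb E[Xv]=\theta u$. Given $Xv$, the restriction of $X$ to $v^\perp$ has mean zero. Thus $\mathbb EX=\theta uv^\top$. The matrix $A^w=\mathbb E[A_i\mid w]$ has eigenvalues $5,3,\dots,3,1$, and its leading eigenvector is $z_w=(u,v)/\sqrt2$.

Along any unit-speed geodesic, the first two derivatives of $u^\top Xv$ are at most $1$ in absolute value. The log-density therefore has Hessian of norm at most $C\theta n$. By (D6), $y^\top Xz$ is sub-Gaussian about its mean with variance proxy $C/n$, for all unit $y,z$. Using $1/4$-nets, each fixed set $N$ satisfies

$$\Big\|\sum_{i\in N}(X_i-\theta uv^\top)\Big\|\le C\sqrt{|N|(1+t/n)}$$

with probability at least $1-e^{-t}$.

Apply this to $[m]$ and to the at most $(e/\alpha)^f$ sets of size at most $f$. By (3.1), with probability at least $0.99$ we have $\|A_S-A^w\|\le\epsilon/2$ for all $|S|\ge m-f$. The input is then $(6,\epsilon)$-admissible, and $U_\star$ is within $1/4$ of $\pm z_w$.

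**Second step: The scheduler.** For $F\subset SO(n)$ of positive measure, put $g_F(w)=P_w(F)/\mu(F)$. Let $p=\lceil\log(200mR)\rceil$, and let $\|\cdot\|_p$ be the $L^p$ norm over uniform $w$.

A *history* consists of the coins, the arrivals and the delivered replies. For a machine that has not dropped out, let $F$ be the set of matrices consistent with its replies so far. Its next reply selects a cell $F'\subset F$. Define

$$q(F,F')=\begin{cases}1&\text{if }\|g_F-1\|_p>1/6,\\ \min\{1,6\|g_{F'}-g_F\|_p\}&\text{otherwise.}\end{cases}$$

This number does not depend on $w$. When $q<1$, Markov's inequality bounds the probability of each of the events $g_F<1/2$ and $|g_{F'}-g_F|>q/2$ by $3^{-p}$. In all cases, therefore,

$$\Pr_w\big[g_{F'}(w)<(1-q)g_F(w)\big]\le2\cdot3^{-p}.\tag{B.1}$$

The scheduler delivers the reply with probability $\min\{1,(1-q)g_F(w)/g_{F'}(w)\}$. Otherwise it removes the machine permanently. For now we ignore the cap $f$, extending the protocol arbitrarily to histories that exceed it.

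**Third step: The history is almost independent of $w$.** The likelihood of a history factorizes over the machines, and the factor of a surviving machine is constant on its set $F$. Given $w$ and the history, the surviving matrices are therefore independent with laws $P_w(\cdot\mid F)$. The probability that a machine delivers the reply $F'$ is

$$\min\{P_w(F'\mid F),\ (1-q(F,F'))\,\mu(F'\mid F)\}.$$

Define an *ideal* process in which this probability is $(1-q(F,F'))\,\mu(F'\mid F)$. Its history is independent of $w$.

For one machine in one round, the total variation distance between the two transition laws is at most the $\mu(\cdot\mid F)$-measure of the cells with $g_{F'}(w)<(1-q)g_F(w)$. Under the ideal process, this has expectation at most $2\cdot3^{-p}$ by (B.1). Couple the processes step by step. The two joint laws of $w$ and the full history are then within total variation distance $2mR\,3^{-p}\le0.01$.

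**Fourth step: Few machines drop out.** Realize the ideal process with independent Haar matrices, removing a machine with probability $q(F,F')$ in each round. Fix a machine $i$, the protocol's coins and all the randomness of the other machines. Consider the run in which $i$ is never removed. It agrees with the ideal run until $i$ is removed.

In this run, the replies of $i$ define nested partitions of $SO(n)$, the last with at most $2^{RB}$ cells. Let $F_t$ be the cell containing $X_i$ after round $t$, and put

$$V=\sum_{t=1}^R\|g_{F_t}-g_{F_{t-1}}\|_p .$$

Since $g_{F_0}=1$, we have $\min\{1,\sum_tq(F_{t-1},F_t)\}\le6V$. So $i$ is removed with probability at most $6\,\mathbb EV$.

In the notation of (D5), put $\pi_j(F)=\mathbb E_\mu[\pi_j(X)\mid X\in F]$. Then

$$g_F(u,v)=1+\sum_{j\ge1}\theta^j\,y_j(u)^\top\pi_j(F)\,y_j(v).$$

By (D4) and orthonormality,

$$\|g_{F_t}-g_{F_{t-1}}\|_p\le\sum_{j\ge1}(\theta p)^j\|\pi_j(F_t)-\pi_j(F_{t-1})\|_F .$$

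For each $j$, the sequence $\pi_j(F_t)$ is a martingale, so its increments are orthogonal. Cauchy–Schwarz and Lemma 9 give

$$\mathbb EV\le\sqrt R\sum_{j\ge1}\Big(\theta p\sqrt{32RB/n}\Big)^j\le12\,\theta pR\sqrt{B/n}\le\frac\alpha{600}.$$

The last two inequalities use $p\le C\log m$ and the assumed bound on $R$, which makes the ratio of the series at most $1/2$. By Markov's inequality, the ideal process has more than $f$ dropouts with probability at most $0.01$.

**Fifth step: Conclusion.** In the ideal process, $\hat u$ is independent of $w$. Thus $\mathbb E(\hat u^\top z_w)^2\le1/(2n)$, and $|\hat u^\top z_w|\le1/4$ with probability at least $0.99$.

In the real process, with probability at least $0.96$, the input is admissible, at most $f$ machines drop out, and $|\hat u^\top U_\star|\le1/2$. Stopping the scheduler after $f$ removals does not affect this event. By averaging, some fixed $w$ and some fixed admissible input have the claimed property. ∎

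### C. Technical lemmas

In Lemmas 5 and 6, $\bar A=U\Sigma_1U^\top+U_\perp\Sigma_2U_\perp^\top$ is an eigendecomposition, and $U$ has $k$ columns. We assume that $a=\lambda_{\min}(\Sigma_1)$ and $a'=\|\Sigma_2\|$ satisfy $a'+1/2\le a\le2\kappa$. For $x\in(0,1]$, put $\|E\|_x=\|E^\top U\|+x\|E\|$.

**Lemma 5 (Perturbed products).** *Let $\mathbf E=(E_1,\dots,E_T)$ satisfy $\|E_t\|_x\le x/16$ for all $t$. Put $e_*=\max_t\|E_t\|$ and $M=(\bar A+E_T)\cdots(\bar A+E_1)$. There is a matrix $\Phi(\mathbf E)\in\mathbb R^{(d-k)\times k}$, with $\Phi(\mathbf 0)=0$, such that the following hold.*

*(a) For any two such sequences, $\|\Phi(\mathbf E)-\Phi(\mathbf E')\|\le8\max_t\|E_t-E'_t\|_x$.*

*(b) If the $k$-th singular value of $(U+U_\perp\Phi(\mathbf E))^\top G$ is at least $1$, then the top $k$ left singular vectors $\hat U$ of $MG$ satisfy ${\rm dist}(\hat U,U)\le8e_*+4\|G\|e^{-T/(8\kappa)}$.*

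*(c) If $\|\Psi_0\|\le1$, the range of $M(U+U_\perp\Psi_0)$ is within $8e_*+e^{-T/(8\kappa)}$ of $U$.*

*Proof.* Let $\beta=(a'+1/8)/(a-1/8)$, so that $\beta\le1-1/(8\kappa)$.

(a) Start from $\Phi_T=0$ and define, backwards in time,

$$V_t=U+U_\perp\Phi_t,\quad Q_t=E_t^\top V_t,\quad K_t=\Sigma_1+U^\top Q_t,\quad\Phi_{t-1}=(\Sigma_2\Phi_t+U_\perp^\top Q_t)K_t^{-1}.$$

Then $(\bar A+E_t)^\top V_t=V_{t-1}K_t$. If $\|\Phi_t\|\le x$, then $\|Q_t\|\le x/16$ and $\|K_t^{-1}\|\le1/(a-1/16)$, so $\|\Phi_{t-1}\|\le x$. Put $\Phi(\mathbf E)=\Phi_0$.

For a second sequence, with $\delta=\max_t\|E_t-E_t'\|_x$, we have

$$(\Phi_{t-1}-\Phi'_{t-1})K_t=\Sigma_2(\Phi_t-\Phi'_t)+(U_\perp^\top-\Phi'_{t-1}U^\top)(Q_t-Q'_t).$$

Write $\Delta_t=\|\Phi_t-\Phi'_t\|$. Since $\|Q_t-Q'_t\|\le\delta+\Delta_t/16$,

$$\Delta_{t-1}\le\frac{(a'+1/8)\Delta_t+2\delta}{a-1/16}.$$

Induction gives $\Delta_t\le8\delta$ for all $t$.

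(c) Define $\Psi_t$ and $J_t$ by $(\bar A+E_t)(U+U_\perp\Psi_{t-1})=(U+U_\perp\Psi_t)J_t$. If $\|\Psi_{t-1}\|\le1$, all singular values of $J_t$ are at least $a-1/8$, and

$$\|\Psi_t\|\le\frac{a'\|\Psi_{t-1}\|+2e_*}{a-1/8}.$$

Induction gives $\|\Psi_t\|\le\min\{1,8e_*+\beta^t\|\Psi_0\|\}$.

(b) Split $MG=MUV_0^\top G+M(I-UV_0^\top)G$. By the proof of (c) with $\Psi_0=0$, the first term has rank $k$, range within $8e_*$ of $U$, and $k$-th singular value at least $(a-1/8)^T$.

Every vector $z_0$ in the range of $I-UV_0^\top$ has $V_0^\top z_0=0$. Its iterates $z_t=(\bar A+E_t)z_{t-1}$ then satisfy $V_t^\top z_t=0$. Hence $\|z_t\|\le2\|U_\perp^\top z_t\|$ and $\|U_\perp^\top z_t\|\le(a'+1/8)\|U_\perp^\top z_{t-1}\|$. The second term therefore has norm at most $2(a'+1/8)^T\|G\|$.

Put $r=2\beta^T\|G\|$. If $r\le1/2$, then $\hat U$ is within $r/(1-r)\le2r$ of the range of the first term. If $r>1/2$, the claim is trivial. ∎

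**Lemma 6 (One start for all schedules).** *There is an absolute constant $x_0>0$ with the following property. Let $x\le x_0$, and let $\mathcal E_1,\dots,\mathcal E_T$ be fixed finite sets of matrices with $\|E\|_x\le x/32$. Assume $\log\mathcal N(\mathcal E_t,\|\cdot\|_x,\delta)\le h^2/\delta^2$ for all $\delta>0$. Let $16k\le b\le d$, $h\sqrt T\log d\le c\sqrt b$ and $\xi\le x/(64\sqrt d)$.*

*With probability at least $1-Ce^{-cb}$, a standard Gaussian $G\in\mathbb R^{d\times b}$ has $\|G\|\le3\sqrt d$ and satisfies the hypothesis of Lemma 5(b) for every sequence in which each $E_t$ is within spectral distance $\xi$ of $\mathcal E_t$.*

*Proof.* By (D2), we may assume that $\|G\|\le3\sqrt d$ and that the $k$-th singular value of $U^\top G$ is at least $\sqrt b/2$. It suffices to show that $\|\Phi(\mathbf E)^\top U_\perp^\top G\|\le\sqrt b/4$ for all the sequences.

Let $\delta_j=2^{-j}x$ and $J=\lceil\log_2d\rceil$. Let $\mathcal T_0=\{\mathbf 0\}$. For $j\ge1$, let $\mathcal T_j\subset\prod_t\mathcal E_t$ be a product of $\delta_j$-nets, with $\log|\mathcal T_j|\le4Th^2/\delta_j^2$.

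Approximate a sequence in $\prod_t\mathcal E_t$ successively in $\mathcal T_0,\dots,\mathcal T_J$. By Lemma 5(a), the $j$-th increment $\Gamma$ of $\Phi$ has norm at most $24\delta_j$. It takes at most $\exp(8Th^2/\delta_j^2)$ values and has rank at most $k$. By (D2), except with probability $e^{-jb}$, all these values satisfy

$$\|\Gamma^\top U_\perp^\top G\|\le24\delta_j\Big(2\sqrt b+\sqrt{2jb}+4h\sqrt T/\delta_j\Big).$$

The remainder after level $J$, including rounding, contributes at most $8(\delta_J+2\xi)\cdot3\sqrt d\le Cx$. The total is at most $Cx\sqrt b+Ch\sqrt T\log d$. This is at most $\sqrt b/4$ when $x_0$ and $c$ are small. ∎

**Lemma 7 (Consequences of resilience).** *Let $|N_*|\le f$, and let $W$ be any matrix with $d$ rows.*

*(a) $\sum_{i\in N_*}\|D_iW\|_F\le\pi\epsilon\sqrt d\,\|W\|_F$.*

*(b) For disjoint sets $I_j\subset N_*$, $\sum_j\|D_{I_j}W\|_F^2\le4\epsilon^2\|W\|_F^2$.*

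*(c) There are weights $w_i>0$ on $N_*$ with $\sum_iw_i\le23d$, $\|D_i\|\le\epsilon w_i$ and $\sum_iD_i^2/w_i\preceq\epsilon^2I$.*

*Proof.* Every signed sum of distinct matrices $D_i$, $i\in N_*$, has norm at most $2\epsilon$. Averaging $\|\sum_j\pm D_{I_j}W\|_F^2$ over random signs gives (b).

For (a), let $g,g'$ be independent standard Gaussian vectors. The quantity $\mathbb E\|Mg'\|$ is concave in the squared singular values of $M$. For a given $\|M\|_F$, it is therefore smallest at rank one. Hence $\mathbb E|g^\top Mg'|\ge(2/\pi)\|M\|_F$. Now take expectations in

$$\sum_{i\in N_*}|g^\top D_iWg'|\le2\epsilon\|g\|\|Wg'\|.$$

For (c), consider $\sum_i{\rm tr}(\rho D_i^2)/p_i$. Here $\rho\succeq0$ has trace one, and $p$ is a probability vector on $N_*$ with $p_i\ge1/(2|N_*|)$. This function is linear in $\rho$ and convex in $p$.

Given $\rho$, put $a_i=\|D_i\rho^{1/2}\|_F$ and choose $p_i\ge a_i/(2\sum_ja_j)$. By (a), the value is at most $2(\sum_ia_i)^2\le2\pi^2d\epsilon^2$. The minimax theorem gives a single $p$ with $\sum_iD_i^2/p_i\preceq2\pi^2d\epsilon^2I$.

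Set $w_i=2\pi^2dp_i+\|D_i\|_F/\epsilon$. By (a) with $W=I$, the total weight is at most $(2\pi^2+\pi)d\le23d$. ∎

**Lemma 8 (Covering subset sums).** *Fix matrices $H_1,\dots,H_m$ of one size, with at most $d$ rows and columns. Let $\tau>0$ and $q\ge1$. Let $\mathcal H$ consist of the sums $H_N=\sum_{i\in N}H_i$ for which $\|H_N\|\le\tau$ and some weights $w_i>0$ satisfy*

$$\sum_{i\in N}w_i\le q,\quad\|H_i\|\le\tau w_i,\quad\Big\|\sum_{i\in N}\frac{H_iH_i^\top}{w_i}\Big\|\le\tau^2,\quad\Big\|\sum_{i\in N}\frac{H_i^\top H_i}{w_i}\Big\|\le\tau^2 .$$

*Then $\log\mathcal N(\mathcal H,\|\cdot\|,\delta)\le Cq\Lambda^2\tau^2/\delta^2$ for all $\delta>0$. Every sum with $\sum_{i\in N}\|H_i\|\le\tau$ belongs to $\mathcal H$.*

*Proof.* For the last claim, discard zero terms and take $w_i=\|H_i\|/\tau$.

If $\delta\ge\tau$, one ball suffices. Otherwise put $s=C\Lambda\tau^2/\delta^2$, and let $p_i$ be $\min\{1,sw_i\}$ rounded up to a multiple of $1/m$. Keep each $i\in N$ independently with probability $p_i$, and sum $H_i/p_i$ over the kept indices.

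Apply (D3) with variance $\tau^2/s$ and term bound $\tau/s$. The sampled sum is within $\delta$ of $H_N$ with probability at least $2/3$. It has at most $2sq+2$ terms with probability at least $1/2$. Some outcome has both properties. Over all choices of $N$ and weights, there are at most $(m^2+1)^{2sq+2}$ such outcomes. ∎

**Lemma 9 (Information in a short message).** *Let $H\ge n\ge3$ and $j\ge1$. Every measurable partition of $SO(n)$ into at most $2^H$ cells satisfies*

$$\sum_F\mu(F)\|\pi_j(F)\|_F^2\le(32H/n)^j .$$

*Proof.* If $j>H$, then $\|\pi_j(F)\|_F^2\le\dim\pi_j\le\binom{n+j-1}j\le4^j$. So assume $j\le H$. Fix $M$ with $\|M\|_F=1$, and put $\varphi(X)=\langle M,\pi_j(X)\rangle$.

Let $G$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries, and let $G=XP$ be its polar decomposition. Then $X$ is Haar on $O(n)$ and independent of $P$, and $\pi_j(G)=\pi_j(X)\pi_j(P)$. The matrix $\mathbb E\pi_j(P)$ is symmetric and commutes with the representation. By irreducibility it equals $c_jI$ for a scalar $c_j$.

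For $z=(e_1+\mathrm ie_2)/\sqrt2$, the tensor $z^{\otimes j}$ is symmetric and traceless. Hence

$$c_j=\mathbb E(z^*Pz)^j\ge(\mathbb E\,{\rm tr}P/n)^j\ge2^{-j}.$$

The last step is Hölder's inequality with $\mathbb E\,{\rm tr}P^2/n=1$ and $\mathbb E\,{\rm tr}P^4/n=2+1/n$.

Compute $\mathbb E\varphi(G)^2$ by Wick's formula. A pairing within one copy of $\varphi$ takes a trace and vanishes. Each of the $j!$ remaining pairings contributes $n^{-j}$. Thus $\mathbb E\varphi(G)^2\le(j/n)^j$.

We have $\mathbb E[\varphi(G)\mid X]=c_j\varphi(X)$. For $r\ge2$, Jensen's inequality and (D4) therefore give

$$\|\varphi\|_{L^r(\mu)}^2\le2(4rj/n)^j,$$

where the factor $2$ accounts for restricting from $O(n)$ to $SO(n)$.

By Hölder's inequality and duality in $M$, each cell has $\|\pi_j(F)\|_F^2\le2\mu(F)^{-2/r}(4rj/n)^j$. By concavity, $\sum_F\mu(F)^{1-2/r}\le2^{2H/r}$. Taking $r=2H/j$ bounds the sum by $2(16H/n)^j\le(32H/n)^j$. ∎

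### D. Auxiliary results

**(D1)** (Davis and Kahan, 1970.) Let $M,M'$ be symmetric, with top $k$ eigenvectors $U,U'$, and suppose $g=\lambda_k(M')-\lambda_{k+1}(M)>0$. Then $\|(I-UU^\top)U'\|\le\|(M-M')U'\|/g$. The same holds in the Frobenius norm.

**(D2)** (Davidson and Szarek, 2001.) For a standard Gaussian $k\times b$ matrix with $k\le b$, each of the bounds $s_{\max}\le\sqrt b+\sqrt k+t$ and $s_{\min}\ge\sqrt b-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$.

**(D3)** (Tropp, 2015.) Let $Z$ be a sum of independent centered matrices of norm at most $K$, with at most $d$ rows and columns. If $\|\mathbb EZZ^\top\|\le v$ and $\|\mathbb EZ^\top Z\|\le v$, then $\Pr[\|Z\|\ge t]\le2d\exp(-t^2/(2v+2Kt/3))$.

**(D4)** (Nelson, 1973; Beckner, 1992.) Let $p\ge2$. A polynomial $\varphi$ of degree $j$ in Gaussian variables, or a spherical harmonic of degree $j$, satisfies $\|\varphi\|_p\le(p-1)^{j/2}\|\varphi\|_2$. By Minkowski's inequality, a function on two spheres that is a degree-$j$ harmonic in each variable satisfies $\|\varphi\|_p\le(p-1)^j\|\varphi\|_2$.

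**(D5)** (Stein and Weiss, 1971.) For unit vectors $u,z\in\mathbb R^n$ and $0\le\theta<1$,

$$\frac{1-\theta^2}{\|z-\theta u\|^n}=\sum_{j\ge0}\theta^jy_j(u)^\top y_j(z).$$

Here $y_j$ lists an orthonormal basis of the degree-$j$ harmonics under the uniform probability measure. These harmonics form an irreducible representation of $O(n)$, identified with the traceless symmetric $j$-tensors. For any matrix $X$, let $\pi_j(X)$ be the compression of $X^{\otimes j}$ to these tensors. For orthogonal $X$, the matrix $\pi_j(X)$ is orthogonal and $y_j(Xv)=\pi_j(X)y_j(v)$.

**(D6)** (Bakry–Émery and Herbst; see Anderson, Guionnet and Zeitouni, 2010.) With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. If a probability measure $e^{-V}d\mu$ satisfies ${\rm Ric}+{\rm Hess}\,V\succeq KI$ with $K>0$, then every $1$-Lipschitz function is sub-Gaussian about its mean with variance proxy $1/K$.

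## References

- Aguié, P., Even, M. and Massoulié, L. (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Balcan, M.-F., Du, S., Wang, Y. and Yu, A. W. (2016). An improved gap-dependency analysis of the noisy power method. *COLT*.
- Bar-Joseph, Z. and Ben-Or, M. (1998). A tight lower bound for randomized synchronous consensus. *PODC*.
- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Davis, C. and Kahan, W. (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7.
- Dwork, C., Talwar, K., Thakurta, A. and Zhang, L. (2014). Analyze Gauss. *STOC*.
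- Ellis, D., Kindler, G., Lifshitz, N. and Minzer, D. (2024). Product mixing in compact Lie groups. *STOC*.
- Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.
- Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*.
- Ghosh, S., Horesh, L., Kalantzis, V., Lu, Y., Nowicki, T. and Ubaru, S. (2026). Analysis of power iteration algorithm with partially observed matrix-vector products. arXiv:2606.11956.
- Guo, X., Li, X., Chang, X., Wang, S. and Zhang, Z. (2021). FedPower: Privacy-preserving distributed eigenspace estimation. arXiv:2103.00704.
- Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.
- Kacham, P. and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
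- Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
- Li, Z., Zhang, X. and Zhou, W. (2025). Few-round distributed principal component analysis. arXiv:2503.03123.
- Ma, T., Verchand, K., Berrett, T., Wang, T. and Samworth, R. (2024). Estimation beyond missing (completely) at random. Preprint.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Stein, E. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. arXiv:1501.01571.
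- Wang, X., Hu, J. and Wai, H.-T. (2026). Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406.
- Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2019). Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*.
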